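# On Exact Penalty Functions for Nonconvex Constrained Problems of Bounded Bilinear Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact penalty for minimization over polytopes subject to a constraint $h(\lambda,x)=0$, where $h\ge0$. Quy and Muu proved exactness when the objective function and $h(\lambda,\cdot)$ are concave. We allow Lipschitz objective functions, and constraints that reduce to a concave condition together with $k$ bilinear equations. Then $h$ itself is exact if $k\le1$, its square root is exact if $k=2$, and its root of order $9^{k-1}$ is exact if $k\ge3$, whatever the number of variables and linear constraints. We apply this to optimization over the weakly efficient set of affine fractional criteria with $q$ distinct denominators. The least order of a root that always makes the Quy–Muu penalty exact is $1,2,3$ for $q=1,2,3$, and it lies between $3^{(q-2)/3}+1$ and $9^{q-2}+1$ for every $q\ge2$. A modified penalty needs no root when $q\le2$, nor, for any $q$, for almost all numerators.

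## 1. Introduction

Linear bilevel programs and optimization problems over weakly efficient sets can be written with linear constraints and one further constraint $h(\lambda,x)=0$, where $h$ is nonnegative and $\lambda$ is a dual variable. Quy and Muu [18] studied the penalty method for this form. Their exact penalty theorem [18, Theorem 3.2] states that a finite parameter suffices if the objective function and all the functions $h(\lambda,\cdot)$ are concave. It covers linear criteria, but not the affine fractional criteria which are the first example in [18]. For these $h$ is biconvex, and only convergence as the parameter tends to infinity was obtained.

The concave case is now well understood. After the work in [1, 6], Le Thi, Pham Dinh and Huynh [12, 13] obtained exact penalties and error bounds for concave systems over polyhedra. Error bounds for the concave merit function of a linear vector problem are studied in [7, 15]. Without concavity, Łojasiewicz's inequality shows that some root of a subanalytic constraint function is exact on a compact set [16]. The general estimates for the order of this root are at least exponential in the number $n$ of variables [2, 14]. For example, the error bound in [2, Theorem 2] has order $d^{O(n^2)}$ for systems of degree $d$. The closest dimension-free result known to us is that of Luo and Sturm [17], who obtained order two for a single quadratic equation on a polytope.

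In this paper we measure the departure from concavity by a number $k$ of bilinear equations, and prove exactness for a root whose order depends on $k$ alone (Theorem 3.1). The theorem of Quy and Muu is contained in the case $k=0$.

For affine fractional criteria on a polytope we show that what matters is the number $q$ of distinct denominators. The numbers of variables, constraints and criteria play no role. The penalty of [18] is exact for $q=1$, but may fail to be so for two criteria and a linear objective function. We find the best order of the root for $q\le3$ and show that in general it is $2^{\Theta(q)}$ (Corollary 4.1). Its exact value for $q\ge4$ is not determined here.

## 2. The Problem and Examples

Let $\Lambda\subset R^p$ and $X\subset R^n$ be polytopes, and let $f:X\to R$ and $h:\Lambda\times X\to R_+$ be continuous. We deal with the problem

$$\alpha_*:=\min\{f(x)\mid h(\lambda,x)=0,\ \lambda\in\Lambda,\ x\in X\}. \tag{P}$$

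The set $D:=\{x\in X\mid \exists\lambda\in\Lambda,\ h(\lambda,x)=0\}$ is assumed to be nonempty. For $N\ge1$ we say that $h^{1/N}$ is *exact for* $f$ if, for all sufficiently large $t$, the problem

$$\min\{f(x)+t\,h(\lambda,x)^{1/N}\mid \lambda\in\Lambda,\ x\in X\} \tag{P$_t^N$}$$

has the same global optimal solutions as (P).

We write $a\lesssim b$ if $a\le Cb$, where $C$ depends on the data but not on the points considered. We put $d(x,Z):=\min\{1,\operatorname{dist}(x,Z)\}$ and $d(x,\emptyset):=1$. A map $b(w,x)$ is *biaffine* if it is affine in each of $w$ and $x$.

**Definition 2.1.** The function $h$ has *bilinear rank at most* $k$ if there are a polytope $W$, a continuous concave function $c:W\times X\to R_+$ and a biaffine map $b$ with values in $R^k$ such that

(A) if $(w,x)\in W\times X$, $c(w,x)=0$ and $b(w,x)=0$, then $x\in D$;

(B) for every $(\lambda,x)\in\Lambda\times X$ there is $w\in W$ with $c(w,x)+\|b(w,x)\|\lesssim h(\lambda,x)$.

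The dimension of $W$ is unrestricted. By (A) and (B), $D$ is the projection on $X$ of the set $\{c=0,\ b=0\}$. The obvious example is $h=c+\|b\|$ with $W=\Lambda$. Two others follow.

### 2.1. Concave Constraints

Suppose that every $h(\lambda,\cdot)$ is concave. Taking for $W$ a point and $c(x):=\min_{\lambda\in\Lambda}h(\lambda,x)$, we see that $h$ has rank $0$. This is the setting of [18, Theorem 3.2], which is applied there to linear vector problems and linear bilevel programs.

### 2.2. The Weakly Efficient Set of Affine Fractional Criteria

Let $X=\{x\mid a_l(x)\ge0,\ l=1,\dots,m\}$ with $a_l$ affine. Let $F_i=\varphi_i/\psi_i$ $(i=1,\dots,p)$, where $\varphi_i,\psi_i$ are affine and $\psi_i\ge\delta>0$ on $X$. The weakly efficient set $WE$ consists of those $x\in X$ for which no $y\in X$ satisfies $F_i(y)<F_i(x)$ for all $i$. It is nonempty, since it contains the minimizers of $F_1$.

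We group the indices into classes $I_1,\dots,I_q$, two indices being in the same class when their denominators are proportional. We call $q$ the *number of distinct denominators*.

Let $\Lambda$ be the unit simplex and put

$$T(\lambda,x):=\sum_i\lambda_i[\psi_i(x)\nabla\varphi_i-\varphi_i(x)\nabla\psi_i]=\sum_i\lambda_i\psi_i(x)^2\nabla F_i(x).$$

A direct computation gives

$$\langle T(\lambda,x),x-y\rangle=\sum_i\lambda_i\psi_i(x)\psi_i(y)\,[F_i(x)-F_i(y)]. \tag{1}$$

By Malivert's criterion (see [18, Section 2.1]), $x\in WE$ if and only if $-T(\lambda,x)$ belongs to the normal cone of $X$ at $x$ for some $\lambda\in\Lambda$. Hence $D=WE$ for each of the functions

$$h_1(\lambda,x):=\max_{y\in X}\langle T(\lambda,x),x-y\rangle,\qquad \rho(\lambda,x):=\|x-\mathrm{Pr}_X(x-T(\lambda,x))\|,$$

where $\mathrm{Pr}_X$ is the Euclidean projection. The first is the function used in [18]. The second is the usual natural residual of a variational inequality.

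For $y:=\mathrm{Pr}_X(x-T(\lambda,x))$ there are multipliers $\pi_l\ge0$ such that

$$T(\lambda,x)+y-x=\sum_l\pi_l\nabla a_l,\qquad \pi_la_l(y)=0\ \ \forall l,\qquad \|\pi\|\lesssim1. \tag{2}$$

The last bound holds because the gradients with $\pi_l>0$ can be chosen linearly independent.

**Proposition 2.1.** (i) *The function $\rho$ has bilinear rank at most $q-1$.*

(ii) *If $q=1$, then $h_1$ has bilinear rank $0$.*

*Proof.* (i) For $w=(\omega,\mu,\pi)\in R^p\times R^p\times R^m$ put

$$\ell_j(w,x):=\sum_{i\in I_j}[\omega_i\varphi_i(x)-\mu_i\psi_i(x)],\qquad j=1,\dots,q.$$

For a large constant $C_0$, let $W$ be the polytope given by

$$\omega\ge0,\quad \pi\ge0,\quad \sum_i\omega_i\ge\delta,\quad \|w\|_\infty\le C_0,$$

$$\sum_j\ell_j(w,\cdot)=\sum_l\pi_la_l(\cdot)\quad\text{on }R^n. \tag{3}$$

Note that (3) consists of $n+1$ linear equations in $w$. Take

$$c(w,x):=\sum_l\min\{\pi_l,a_l(x)\},\qquad b:=(\ell_1,\dots,\ell_{q-1}).$$

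Suppose that $c$ and $b$ vanish at $(w,x)\in W\times X$. Then (3) gives $\ell_q(w,x)=0$ as well. For $i\in I_j$ write $\psi_i=\beta_i\psi^j$, with $\beta_i>0$ and $\psi^j>0$ on $X$. Then

$$\ell_j(w,y)/\psi^j(y)=\sum_{i\in I_j}\beta_i[\omega_iF_i(y)-\mu_i].$$

If $y\in X$ and $F_i(y)<F_i(x)$ for all $i$, then $\ell_j(w,y)\le0$ for all $j$, with at least one strict inequality. This contradicts (3), so (A) holds.

Now let $(\lambda,x)$ be given, let $\varepsilon:=\rho(\lambda,x)$, and take $y,\pi$ from (2). Put $\omega_i:=\lambda_i\psi_i(x)$ and $\mu_i:=\lambda_i\varphi_i(x)$. Then $b(w,x)=0$. Also $c(w,x)\lesssim\varepsilon$, because $\|x-y\|=\varepsilon$. The two sides of (3) are

$$\langle T(\lambda,x),\cdot-x\rangle\quad\text{and}\quad\langle T(\lambda,x)+y-x,\cdot-y\rangle,$$

so their coefficients differ by $O(\varepsilon)$. The other conditions defining $W$ hold if $C_0$ is large enough. In particular, the case $\varepsilon=0$ shows that $W\ne\emptyset$. Hoffman's bound (recalled in Section 3) gives $w'\in W$ with $\|w'-w\|\lesssim\varepsilon$. Since $c$ and $b$ are Lipschitz on bounded sets, $w'$ satisfies (B).

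(ii) Write $\psi_i=\beta_i\psi_1$ and put

$$c(x):=\min_{\lambda\in\Lambda}\ \psi_1(x)\Big[\sum_i\lambda_i\beta_i^2F_i(x)-\min_{y\in X}\sum_i\lambda_i\beta_i^2F_i(y)\Big].$$

This is the minimum of a compact family of affine functions that are nonnegative on $X$. It vanishes only on $WE$, and (1) gives $h_1(\lambda,x)\ge\delta c(x)$. ∎

## 3. Exact Penalty Functions

We use two known error bounds.

(H) (Hoffman [8].) If $Z$ is the solution set of a finite system of linear equations and inequalities, then $d(z,Z)$ is at most a constant times the largest violation of the system at $z$. If $Z\neq\emptyset$, the same is true of $\operatorname{dist}(z,Z)$.

(LS) (Luo and Sturm [17].) If $Q$ is a polytope, $g$ is a polynomial of degree at most two and $Z=\{z\in Q\mid g(z)=0\}$, then $d(z,Z)\lesssim|g(z)|^{1/2}$ on $Q$.

When $Z$ is empty, both bounds hold because the residual has a positive minimum. Set

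$$\nu(0)=\nu(1):=1,\qquad\nu(2):=2,\qquad\nu(k):=9^{k-1}\quad(k\ge3).$$

The first lemma is known (cf. [12]); we include a short proof.

**Lemma 3.1.** *Let $c\ge0$ be concave on a polytope $Q$. Then its zero set $Z$ is a union of faces of $Q$, and $d(z,Z)\lesssim c(z)$ on $Q$.*

*Proof.* If $c$ vanishes at a relative interior point of a face, then it vanishes on that face. This gives the first assertion.

Every $z\in Q$ is a convex combination of the barycenters of a chain of faces. Those of these barycenters which belong to $Z$ lie in a single face contained in $Z$. If $\theta$ is the total weight of the others, then $d(z,Z)\lesssim\theta$. Since there are finitely many barycenters, concavity gives $\theta\lesssim c(z)$. ∎

The next lemma is a gradient inequality for the value of a parametric matrix game. Its exponent does not depend on the number of parameters. The use of the normalized blow-up for such inequalities is due to Lejeune-Jalabert and Teissier [11]. Bounding its multiplicities by intersection numbers is an idea of Ein and Lazarsfeld [4]. For the standard facts on intersection numbers see [10, Chapter 1].

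**Lemma 3.2.** *Let $P(x)$ be a matrix with at most $k$ rows and at most $k$ columns, $k\ge2$, whose entries are affine in $x\in\mathbb C^n$. Let $M$ be the set of complex triples $(x,y,s)$ such that $\sum y_i=\sum s_j=1$, the entries of $P(x)s$ are all equal, and the entries of $y^TP(x)$ are all equal. Put*

$$v:=y^TP(x)s,\qquad g_l:=y^T\frac{\partial P}{\partial x_l}s\quad(l=1,\dots,n),\qquad N:=9^{k-1}.$$

*Then for every compact $K\subset M$ there is $v_0>0$ such that $|v|^{1-1/N}\lesssim\|g\|$ on $K\cap\{|v|\le v_0\}$.*

*Proof.* Since $\sum dy_i=\sum ds_j=0$, along every holomorphic map into $M$ we have

$$dv=\sum_lg_l\,dx_l. \tag{4}$$

It suffices to treat one irreducible component $V$ of $M$. If $V$ is a point, or if $g=0$ on $V$, then $v$ is constant on $V$ and the assertion holds for small $v_0$. So assume that $e:=\dim V\ge1$ and that $g\not\equiv0$ on $V$.

*Step 1: the blow-up.* Let $P$ have size $(m_1+1)\times(m_2+1)$. Regard $\mathbb C^n$, $\{\sum y_i=1\}$ and $\{\sum s_j=1\}$ as affine charts, and let $\bar V$ be the closure of $V$ in

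$$\Pi:=\mathbb P^n\times\mathbb P^{m_1}\times\mathbb P^{m_2}.$$

Let $V^+$ be the normalization of the closure, in $\bar V\times\mathbb P^{n-1}$, of the graph of $[g_1:\dots:g_n]$. Denote by $L_x,L_y,L_s,L_g$ the hyperplane classes of the four projective spaces, and also their pullbacks. These classes are nef. Their sum is ample on $V^+$, since normalization is finite. Put $L:=L_y+L_s$.

The $g_l$ are bilinear forms in $(y,s)$ and do not involve $x$. So they are sections of $L$. On $V^+$ they generate the ideal of an effective Cartier divisor $E=\sum r_iE_i$, with prime components $E_i$, and

$$L=L_g+E.$$

*Step 2: we show that $r_i<N$.* By ampleness, some monomial $\mathfrak m$ of degree $e-1$ in the four classes satisfies $\mathfrak m\cdot E_i\ge1$. Let $a\le e-1$ be its degree in $L_x$. Products of nef classes are nonnegative on effective cycles, so

$$r_i\le\mathfrak m\cdot E\le\mathfrak m\cdot L\le L_x^aL^{e-a}\cdot\bar V. \tag{5}$$

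For the last inequality, replace the factors $L_y,L_s,L_g$ by $L$ one at a time. Each difference is nef or effective. Then apply the projection formula.

The set $M$ is given by $m_1$ equations of class $L_x+L_s$ and $m_2$ equations of class $L_x+L_y$. Starting from $\Pi$, impose these equations successively, each time keeping an irreducible component that contains $\bar V$. The process ends at $\bar V$, because $V$ is a component of $M$. Each step either changes nothing or passes to a component of an effective divisor of the stated class. Hence, for some $c_1\le m_1$ and $c_2\le m_2$, the right-hand side of (5) is at most the coefficient of $L_x^nL_y^{m_1}L_s^{m_2}$ in the polynomial

$$L_x^a(L_y+L_s)^{e-a}(L_x+L_s)^{c_1}(L_x+L_y)^{c_2}.$$

This polynomial has nonnegative coefficients and at least two terms. Evaluating it at $L_x=1$, $L_y=L_s=1/2$, we obtain

$$r_i<2^{m_1+m_2}(3/2)^{m_1+m_2}\le9^{k-1}=N.$$

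*Step 3: the inequality.* Let $U\subset V^+$ be the preimage of $V$, and suppose that $E_i$ meets $U$. At a general point of $E_i$ choose local coordinates $t_1,\dots,t_e$ with $E_i=\{t_1=0\}$. By (4), all partial derivatives of $v$ are divisible by $t_1^{r_i}$. Thus $v$ has a constant value $v_i$ on $E_i\cap U$, and $v-v_i$ vanishes there to order at least $r_i+1$.

Let $U'$ be obtained from $U$ by deleting the $E_i$ with $v_i\neq0$, and let $\gamma$ be a local generator of the ideal $(g_1,\dots,g_n)$ on $U'$. Along each remaining $E_i$, the order of $v^{N-1}/\gamma^N$ is at least

$$(N-1)(r_i+1)-Nr_i=N-1-r_i\ge0.$$

By normality this quotient is regular. Therefore $|v|^{N-1}\lesssim\|g\|^N$ on compact subsets of $U'$. Choose $v_0>0$ smaller than all nonzero $|v_i|$. Since $U\to V$ is proper and surjective, the preimage of $K\cap V\cap\{|v|\le v_0\}$ is a compact subset of $U'$ mapping onto that set. The assertion follows. ∎

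**Lemma 3.3.** *Let $W,X$ be polytopes, let $b$ be biaffine with values in $R^k$, and let $Z:=\{x\in X\mid\exists w\in W,\ b(w,x)=0\}$. Then*

$$d(x,Z)\lesssim\|b(w,x)\|^{1/\nu(k)}\qquad\text{on }W\times X.$$

*If $k\le1$, then $Z$ is a finite union of polytopes.*

*Proof.* For $k=0$ we have $Z=X$. In the other cases we make choices of vertices, signs and faces. There are finitely many such choices, so the constants can be taken independent of them.

*Case 1: $k=1$.* The set $Z$ is the union, over pairs of vertices $w',w''$ of $W$, of the polytopes

$$\{x\in X\mid b(w',x)\le0\le b(w'',x)\}.$$

Given $(w,x)$, choose the pair so that $b(w',x)\le b(w,x)\le b(w'',x)$. Then $x$ violates the corresponding system by at most $|b(w,x)|$, and (H) applies.

For the remaining cases we make an observation. Let $x\notin Z$, and minimize over the polytope $b(W,x)$ a positively homogeneous convex function that is positive outside the origin. A minimizer is not an interior point of $b(W,x)$ in $R^k$. By Carathéodory's theorem it is a convex combination of at most $k$ points $b(w^j,x)$, where the $w^j$ are vertices of $W$.

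*Case 2: $k=2$.* Let $x\notin Z$ and $\varepsilon:=\|b(w,x)\|$. By the observation there are vertices $w',w''$ such that the segment joining $z':=b(w',x)$ and $z'':=b(w'',x)$ contains a point $z$ with $\|z\|\le\varepsilon$. Hence

$$|\det(z',z'')|=|\det(z,z''-z')|\lesssim\varepsilon.$$

Choose signs $\sigma_i$ with $\sigma_iz_i'\ge\sigma_iz_i''$. Then $x$ violates by at most $\varepsilon$ the inequalities defining

$$Q:=\{x'\in X\mid\sigma_ib_i(w',x')\ge0\ge\sigma_ib_i(w'',x'),\ i=1,2\}.$$

If $Q$ is empty, then $1\lesssim\varepsilon$ and we are done. Otherwise (H) gives a point of $Q$ within $O(\varepsilon)$ of $x$. At that point the quadratic function $\Delta:=\det(b(w',\cdot),b(w'',\cdot))$ is $O(\varepsilon)$.

At a zero of $\Delta$ in $Q$, the sign conditions show that the two vectors have opposite directions or that one of them vanishes. So this zero belongs to $Z$. Now (LS) gives $d(x,Z)\lesssim\varepsilon^{1/2}$.

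*Case 3: $k\ge3$.* We use the perturbation argument of Ekeland [5]. Put $N:=\nu(k)$ and

$$b_0:=-\sum_{i=1}^kb_i,\qquad\beta:=\max_{0\le i\le k}b_i.$$

Then $\|b\|\lesssim\beta\lesssim\|b\|$. Fix $(\bar w,\bar x)$ with $r:=d(\bar x,Z)>0$, and put

$$\varepsilon:=\beta(\bar w,\bar x)>0,\qquad\gamma:=2\varepsilon^{1/N}/r.$$

Let $(\hat w,\hat x)$ minimize $\beta(w,x)^{1/N}+\gamma\|x-\bar x\|$ over $W\times X$. Comparison with $(\bar w,\bar x)$ gives $v:=\beta(\hat w,\hat x)\le\varepsilon$ and $\|\hat x-\bar x\|\le r/2$. Thus $\hat x\notin Z$ and $v>0$.

By the observation we may assume that $\hat w=\sum_{j\in J}\hat s_jw^j$ is a convex combination of vertices with $|J|\le k$ and all $\hat s_j>0$. The set $I:=\{i\mid b_i(\hat w,\hat x)=v\}$ also has at most $k$ elements, since $b_0+\dots+b_k=0$. Let $G$ be the face of $X$ containing $\hat x$ in its relative interior. Use orthonormal coordinates on the affine hull of $G$, and put

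$$P(x):=(b_i(w^j,x))_{i\in I,\ j\in J}.$$

The point $(\hat s,\hat x)$ is a local minimizer of

$$\big(\max_{i\in I}(P(x)s)_i\big)^{1/N}+\gamma\|x-\bar x\|$$

subject only to $\sum s_j=1$ and $x\in\operatorname{aff}G$. The first-order condition for a maximum of smooth functions plus a convex function gives $y\ge0$ with $\sum y_i=1$ such that the entries of $y^TP(\hat x)$ are equal and, in the notation of Lemma 3.2,

$$\tfrac1N\,v^{1/N-1}\|g\|\le\gamma.$$

The point $(\hat x,y,\hat s)$ lies in the compact part of $M$ where $x\in G$ and $y,s\ge0$. If $\varepsilon\le v_0$, Lemma 3.2 gives $1\lesssim\gamma$, that is, $r\lesssim\varepsilon^{1/N}$. If $\varepsilon>v_0$, the same bound follows from $r\le1$. ∎

**Theorem 3.1.** *Suppose that $h$ has bilinear rank at most $k$, and let $N=\nu(k)$.*

(i) *There is $C>0$ such that $\operatorname{dist}(x,D)\le C\,h(\lambda,x)^{1/N}$ on $\Lambda\times X$.*

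(ii) *If $f$ is Lipschitz with constant $L_f$, then* (P) *and* (P$_t^N$) *have the same optimal solutions for every $t>CL_f$.*

(iii) *If $k\le1$, then $h$ is also exact for every continuous concave $f$.*

*Proof.* (i) Put $\varepsilon:=h(\lambda,x)$ and take $w$ from (B). The zero set of $c$ is nonempty because $D$ is. By Lemma 3.1 there is a point $(w',x')$ within $O(\varepsilon)$ of $(w,x)$ which lies in a face $W'\times X'$ of $W\times X$ on which $c=0$. Then $\|b(w',x')\|\lesssim\varepsilon$.

Apply Lemma 3.3 to $W'$ and $X'$. By (A), the corresponding set $Z$ is contained in $D$. Hence $d(x,D)\lesssim\varepsilon+\varepsilon^{1/N}$. Since $X$ and $h$ are bounded, (i) follows.

(ii) We argue as in Clarke's distance penalization [3, Proposition 2.4.3]. We have

$$f(x)\ge\alpha_*-L_f\operatorname{dist}(x,D)\qquad\forall x\in X. \tag{6}$$

By (i), $f+th^{1/N}\ge\alpha_*+(t-CL_f)h^{1/N}$. So for $t>CL_f$ the penalized function exceeds $\alpha_*$ where $h>0$, and it equals $f$ where $h=0$.

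(iii) It is enough to prove (6) with some constant. By Lemmas 3.1 and 3.3, $D$ is a finite union of polytopes. Let $S$ consist of their vertices and the vertices of $X$, and put

$$\tilde f(x):=\max\Big\{\sum_{z\in S}\theta_zf(z)\ \Big|\ \theta\ge0,\ \sum\theta_z=1,\ \sum\theta_zz=x\Big\}.$$

This function is polyhedral concave, hence Lipschitz on $X$. Moreover $\tilde f\le f$ on $X$ and $\tilde f\ge\alpha_*$ on $D$. Thus (6) holds with the Lipschitz constant of $\tilde f$. ∎

*Remark 1.* In view of Section 2.1, assertion (iii) with $k=0$ contains [18, Theorem 3.2].

*Remark 2.* An error bound of order $N>1$ also gives a rate for the penalty method without a root, whose convergence is proved in [18, Theorem 3.1]. Let $f$ be Lipschitz and let $(\lambda^t,x^t)$ solve (P$^1_t$). By (6), $th\le CL_fh^{1/N}$ at this point. So both $\operatorname{dist}(x^t,D)$ and the error in the optimal value are $O(t^{-1/(N-1)})$.

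## 4. Application to Affine Fractional Criteria

We return to the setting of Section 2.2. The following lemma shows that passing from $\rho$ to $h_1$ raises the order by at most one.

**Lemma 4.1.** *If $\operatorname{dist}(x,WE)\lesssim\rho(\lambda,x)^{1/N}$ on $\Lambda\times X$, then $\operatorname{dist}(x,WE)\lesssim h_1(\lambda,x)^{1/(N+1)}$ on $\Lambda\times X$.*

*Proof.* Let $\varepsilon:=h_1(\lambda,x)>0$ and $\eta:=\varepsilon^{N/(N+1)}$. By (1),

$$\Phi(y):=\max_i[F_i(y)-F_i(x)]\ge-\varepsilon/\delta^2\qquad\forall y\in X.$$

Let $\hat x$ minimize $\Phi(y)+\eta\|y-x\|$ over $X$. Since $\Phi(x)=0$, we have $\|\hat x-x\|\lesssim\varepsilon/\eta$. The first-order condition gives $\theta\in\Lambda$ and a vector $z$ with $\|z\|\le\eta$ such that $-\sum\theta_i\nabla F_i(\hat x)-z$ is normal to $X$ at $\hat x$.

Put $\hat\lambda_i:=\kappa\theta_i/\psi_i(\hat x)^2$, where $\kappa$ is chosen so that $\hat\lambda\in\Lambda$. Then $\kappa\lesssim1$ and

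$$\hat x=\mathrm{Pr}_X(\hat x-T(\hat\lambda,\hat x)-\kappa z).$$

As the projection is nonexpansive, $\rho(\hat\lambda,\hat x)\lesssim\eta$. Therefore

$$\operatorname{dist}(x,WE)\lesssim\varepsilon/\eta+\eta^{1/N}=2\varepsilon^{1/(N+1)}.\qquad∎$$

**Theorem 4.1.** *Suppose that the criteria have $q$ distinct denominators, and let $N=\nu(q-1)$. Then $\rho^{1/N}$ and $h_1^{1/(N+1)}$ are exact for every Lipschitz $f$. If $q=1$, so is $h_1$.*

*Proof.* Proposition 2.1, Theorem 3.1(i) and Lemma 4.1 give the corresponding error bounds. Exactness follows from (6) as before. ∎

### 4.1. Lower Bounds for the Order

Large Łojasiewicz exponents are classically produced by chains of equations $x_{j+1}=x_j^{d}$ (see [9]). We now produce such a chain inside the optimality conditions of a fractional problem.

**Theorem 4.2.** *Let $q\ge2$, let $d_1,\dots,d_r$ be positive integers with sum $q-1$, and let $N=d_1\cdots d_r$. There are a polytope $X$, $q$ affine fractional criteria on $X$ and an affine function $f$ such that $\rho^{1/N'}$ is not exact for any $N'<N$, and $h_1^{1/N'}$ is not exact for any $N'<N+1$.*

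*Proof.* Put $k:=q-1$ and divide $1,\dots,k$ into consecutive blocks of lengths $d_1,\dots,d_r$. Let $j'$ be the first index of the block containing $j$, and call $j$ *leading* if $j=j'$. The variables are $\tau$, $\xi_1,\dots,\xi_k$, $u_{k+1}$, and one variable $u_j$ for each leading $j>1$. Let $X$ be given by

$$\tfrac18\le\tau\le\tfrac14,\qquad|\xi_j|\le\tau,\qquad|u_j|\le\tau,\qquad\xi_j\ge\xi_{j'},\qquad-\xi_1\le u_{k+1}\le0.$$

For $j=1,\dots,k$ put $\psi_j:=1+\sigma_j^+-\sigma_j^-$, where

$$\sigma_j^+:=\begin{cases}u_{j+1}&\text{if $j$ is last in its block,}\\ \xi_{j+1}&\text{otherwise,}\end{cases}\qquad\sigma_j^-:=\begin{cases}u_j&\text{if $j>1$ is leading,}\\0&\text{otherwise.}\end{cases}$$

Then $\psi_j\ge1/2$ on $X$. Take $\psi_0:=1$ and

$$F_0:=-\sum_{j\text{ leading}}\xi_j,\qquad F_j:=\frac{\xi_j}{\psi_j}\quad(j=1,\dots,k),\qquad f:=2\tau-\tfrac14+u_{k+1}.$$

*Step 1: we show that $\alpha_*\ge0$.* We have $f\ge0$ at every point of $X$ with $\tau=1/4$ or $u_{k+1}=0$. Suppose that some $x\in WE$ has $\tau<1/4$ and $u_{k+1}<0$. Then $\xi_1>0$. The criteria do not involve $\tau$, so we may raise $\tau$ and assume that the bounds $|\xi_j|,|u_j|\le\tau$ are inactive.

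Take $\lambda$ from Malivert's criterion and put $\omega_j:=\lambda_j\psi_j(x)$ and $\mu_j:=\omega_jF_j(x)$. Let $\eta_j\ge0$ be the multiplier of $\xi_j\ge\xi_{j'}$ for nonleading $j$, and let $\eta\ge0$ be that of $u_{k+1}\ge-\xi_1$. In the coordinates $\xi$ and $u$ the criterion reads

$$\omega_j=\mu_{j-1}+\eta_j\qquad(j\text{ not leading}), \tag{7}$$

$$\omega_j+\sum_{i\ne j,\ i'=j}\eta_i=\begin{cases}\omega_0+\eta&(j=1),\\ \omega_0&(j>1\text{ leading}),\end{cases} \tag{8}$$

$$\mu_j=\mu_{j-1}\qquad(j>1\text{ leading}), \tag{9}$$

$$\mu_k=-\eta. \tag{10}$$

If $\omega_0=\eta=0$, then (8) and (7) give $\omega=0$, which is impossible. So $\omega_0+\eta>0$. In the first block all $\xi_j$ are positive, hence $\mu_j\ge0$ there. By (8) and (7), some $j$ in this block has $\omega_j>0$. For this $j$,

$$\mu_j>0\quad\text{and}\quad\xi_{j'}>0. \tag{11}$$

Property (11) passes from $j$ to $j+1$. Indeed, if $j+1$ is not leading, then $\omega_{j+1}\ge\mu_j>0$ and $\xi_{j+1}\ge\xi_{j'}>0$. If $j+1$ is leading, then $\mu_{j+1}=\mu_j>0$, which forces $\xi_{j+1}>0$. Thus $\mu_k>0$, contrary to (10).

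*Step 2: almost feasible points.* For small $\varepsilon>0$ set

$$\tau=\tfrac18,\qquad u_{k+1}=-\varepsilon,\qquad u_j=0\ \ (j\le k),\qquad\xi_1=\varepsilon,\qquad\xi_j=\xi_{j'}.$$

Put $\omega_0=1$, $\omega_j=1$ for leading $j$, and $\omega_j=\mu_{j-1}$ otherwise, where again $\mu_j=\omega_jF_j(x)$. For leading $j>1$ determine $\xi_j$ successively from $F_j(x)=\mu_{j-1}$. Here $\psi_j$ equals $1+\xi_j$, $1$ or $1-\varepsilon$, so this equation has a solution $\xi_j=(1+o(1))\mu_{j-1}$.

At the end of a block of length $d_l$ with leading index $j$, the value of $\mu$ is $(1+o(1))\xi_j^{d_l}$. Hence $x\in X$ for small $\varepsilon$, and

$$\mu_k=(1+o(1))\varepsilon^N.$$

Let $\lambda_j:=\kappa\omega_j/\psi_j(x)$, with $0<\kappa\le1$ chosen so that $\lambda\in\Lambda$. Equations (7)–(9) hold with $\eta$ and all $\eta_j$ equal to zero. So the only nonzero coordinate of $T(\lambda,x)$ is that of $u_{k+1}$, and it equals $-\kappa\mu_k$. Since $u_{k+1}\le0$ on $X$, we obtain

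$$\rho(\lambda,x)\le\mu_k\lesssim\varepsilon^N,\qquad h_1(\lambda,x)\le\mu_k\varepsilon\lesssim\varepsilon^{N+1},\qquad f(x)=-\varepsilon.$$

For any fixed $t$ and for $N'$ as in the statement, the penalized function is therefore negative at $(\lambda,x)$ when $\varepsilon$ is small. Since $\alpha_*\ge0$, the penalty is not exact. ∎

Let $N_h(q)$ be the infimum of the numbers $N\ge1$ such that $h_1^{1/N}$ is exact for every polytope, every finite family of affine fractional criteria with at most $q$ distinct denominators, and every Lipschitz $f$. Define $N_\rho(q)$ in the same way with $\rho$.

**Corollary 4.1.** *For $q\le3$ these infima are attained, and*

$$N_h(1)=1,\quad N_h(2)=2,\quad N_h(3)=3,\qquad N_\rho(1)=N_\rho(2)=1,\quad N_\rho(3)=2.$$

*For every $q\ge2$,*

$$3^{(q-2)/3}\le N_\rho(q)\le9^{q-2},\qquad3^{(q-2)/3}+1\le N_h(q)\le9^{q-2}+1.$$

*The same statements hold if only linear objective functions are admitted.*

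*Proof.* The upper bounds are given by Theorem 4.1. For $q=2,3$ apply Theorem 4.2 with one block. In general take as many blocks of length three as possible, and one shorter block if necessary. The product of the lengths is at least $3^{(q-2)/3}$. ∎

*Remark 3.* By Proposition 2.1, the same examples show that $\nu(2)=2$ cannot be lowered in Theorem 3.1, and that for $k\ge1$ no order below $3^{(k-1)/3}$ is possible there. In particular, $k\le1$ is precisely the range in which no root is ever needed.

### 4.2. Generic Numerators

The large orders in Theorem 4.2 come from exceptional data.

**Proposition 4.1.** *Fix $X$ and the denominators. For Lebesgue almost all coefficients of the numerators, $\rho$ and $h_1^{1/2}$ are exact for every Lipschitz $f$.*

*Proof.* Let $C_0$ bound the multipliers in (2) for all numerator coefficients in a given open ball. It suffices to consider this ball. For $J\subset\{1,\dots,m\}$ let $Q_J$ be the polytope of points $\zeta=(\lambda,y,\pi)\in\Lambda\times X\times[0,C_0]^m$ with $a_l(y)=0$ for $l\in J$ and $\pi_l=0$ for $l\notin J$. Put

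$$\Gamma(\zeta):=T(\lambda,y)-\sum_l\pi_l\nabla a_l.$$

Adding $\langle z,\cdot-y\rangle$ to $\varphi_i$ changes $\Gamma(\zeta)$ by $\lambda_i\psi_i(y)z$. So the derivative of $\Gamma$ with respect to the numerators is onto $R^n$. By the parametric transversality theorem, for almost all numerators $0$ is a regular value of the restriction of $\Gamma$ to the relative interior of every face of every $Q_J$.

For such numerators, $0\in\operatorname{int}\Gamma'(\zeta^0)(Q_J-\zeta^0)$ at each zero $\zeta^0\in Q_J$ of $\Gamma$. Under this condition Robinson's stability theorem [19] gives

$$d(\zeta,Q_J\cap\Gamma^{-1}(0))\lesssim\|\Gamma(\zeta)\|$$

for $\zeta\in Q_J$ near $\zeta^0$. By compactness the bound holds on all of $Q_J$.

Given $(\lambda,x)$, the point $(\lambda,y,\pi)$ from (2) lies in some $Q_J$ and satisfies $\|\Gamma\|\lesssim\|x-y\|=\rho(\lambda,x)$. Every zero of $\Gamma$ in $Q_J$ has its second component in $WE$. Hence $\operatorname{dist}(x,WE)\lesssim\rho(\lambda,x)$. Lemma 4.1 and (6) complete the proof. ∎

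## References

1. Le T. H. An, Pham D. Tao, and Le D. Muu, Exact penalty in d.c. programming, *Vietnam J. Math.* **27** (1999) 169–178.
2. S. Basu and A. Mohammad-Nezhad, Improved effective Łojasiewicz inequality and applications, arXiv:2211.10034.
3. F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.
4. L. Ein and R. Lazarsfeld, A geometric effective Nullstellensatz, *Invent. Math.* **137** (1999) 427–448.
5. I. Ekeland, On the variational principle, *J. Math. Anal. Appl.* **47** (1974) 324–353.
6. J. Fülöp, Lagrangian duality of concave minimization subject to linear constraints and an additional facial reverse convex constraint, *J. Optim. Theory Appl.* **91** (1996) 617–641.
7. Y. Han, Directional derivatives and error bounds of merit functions in vector optimization, arXiv:2607.18781.
8. A. J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards* **49** (1952) 263–265.
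9. J. Kollár, An effective Łojasiewicz inequality for real polynomials, *Period. Math. Hungar.* **38** (1999) 213–221.
10. R. Lazarsfeld, *Positivity in Algebraic Geometry I*, Springer, Berlin, 2004.
11. M. Lejeune-Jalabert and B. Teissier, Clôture intégrale des idéaux et équisingularité, *Ann. Fac. Sci. Toulouse Math.* **17** (2008) 781–859.
12. H. A. Le Thi, T. Pham Dinh, and V. N. Huynh, Exact penalty and error bounds in DC programming, *J. Glob. Optim.* **52** (2012) 509–535.
13. H. A. Le Thi, V. N. Huynh, and T. Pham Dinh, Error bounds via exact penalization with applications to concave and quadratic systems, *J. Optim. Theory Appl.* **171** (2016) 228–250.
14. G. Li, B. S. Mordukhovich, T. T. A. Nghia, and T. S. Pham, Error bounds for parametric polynomial systems with applications to higher-order stability analysis and convergence rates, *Math. Program.* **168** (2018) 313–346.
15. C. G. Liu, K. F. Ng, and W. H. Yang, Merit functions in vector optimization, *Math. Program.* **119** (2009) 215–237.
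16. Z.-Q. Luo, J.-S. Pang, D. Ralph, and S.-Q. Wu, Exact penalization and stationarity conditions of mathematical programs with equilibrium constraints, *Math. Program.* **75** (1996) 19–76.
17. Z.-Q. Luo and J. F. Sturm, Error bounds for quadratic systems, in *High Performance Optimization*, Kluwer, Dordrecht, 2000, 383–404.
18. Nguyen Van Quy and Le Dung Muu, On penalty function method for a class of nonconvex constrained optimization problems, *Vietnam J. Math.* **29** (2001) 235–256.
19. S. M. Robinson, Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems, *SIAM J. Numer. Anal.* **13** (1976) 497–513.
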